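\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\allowdisplaybreaks

\begin{document}

\title{\bf On Uniqueness and the Long-Horizon Limit of Time-Consistent Solutions to Discrete-Time Stochastic Linear-Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} This paper asks whether Kalman's theorem on the infinite-horizon regulator survives time inconsistency. The plant is a time-invariant discrete-time system with multiplicative noise, the state weight is nonnegative, and the control weight is positive definite. The answer is yes, in every dimension, for the discount functions $\beta\delta^k+(1-\beta)\gamma^k$ with $0\le\gamma<\delta$ and $0<\beta<2$. These include quasi-hyperbolic and pseudo-exponential discounting with arbitrarily strong present bias. If the plant scaled by $\sqrt\delta$ is stabilizable and satisfies a detectability condition, there is exactly one linear feedback equilibrium with bounded costs. It is stationary, it stabilizes the scaled plant, and the finite-horizon equilibria converge to it exponentially. Uniqueness can fail for every $\beta>2$. For hyperbolic discounting $1/(1+\alpha k)$, the same conclusions hold if the state is scalar and has positive weight, but they fail in large dimension. We construct stable deterministic plants with positive definite weights that have arbitrarily many stabilizing stationary equilibria, and whose finite-horizon equilibria do not converge. The same occurs for suitable mixtures of three exponentials.

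\section{Introduction}

Let the state of a time-invariant plant evolve according to
\begin{equation}\label{sys}
X_{k+1}=AX_k+Bu_k+(CX_k+Du_k)w_k,\qquad X_t=x\in\R^n,\quad k\ge t.
\end{equation}
Here $\{w_k\}$ is a scalar martingale difference sequence with conditional variance one. The control $u_k\in\R^m$ is square integrable and is determined by the noise before time $k$. For a symmetric matrix $P$ write $P[x]=x^TPx$. Throughout the paper,
\[
Q\ge0,\qquad G\ge 0,\qquad R>0,\qquad \ell(x,u)=Q[x]+R[u].
\]
A \emph{discount function} is a sequence $d_k>0$ with $d_0=1$ and $\sup_k d_{k+1}/d_k<\infty$. The decision maker at time $t$, called self $t$, has the cost
\begin{equation}\label{cost}
J_N(t,x;u)=\sum_{k=t}^{N-1}d_{k-t}\,\E\,\ell(X_k,u_k)+d_{N-t}\,\E\, G[X_N].
\end{equation}
We allow $N=\infty$, in which case the last term is absent.

\medskip
\textbf{Problem (LQ)$_N$.} For \eqref{sys} and \eqref{cost}, find the equilibria in the following sense.

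\begin{definition}\label{def}
A sequence $\Phi=\{\Phi_k\}_{0\le k<N}$ in $\R^{m\times n}$ is a \emph{(linear feedback) equilibrium} if, for all $t$ and $x$, the action $u_t=\Phi_tx$ minimizes $J_N(t,x;\cdot)$ given that $u_k=\Phi_kX_k$ for $k>t$. If $N=\infty$, we also require bounded costs: $\sup_tJ_\infty(t,x;\Phi X)<\infty$ for each $x$. An equilibrium is \emph{stationary} if $\Phi_k$ does not depend on $k$.
\end{definition}

For $\Psi\in\R^{m\times n}$ and $M\ge0$, put
\begin{gather*}
Q_\Psi=Q+\Psi^TR\Psi,\qquad
\cL_\Psi M=(A+B\Psi)^TM(A+B\Psi)+(C+D\Psi)^TM(C+D\Psi),\\
K(M)=-(R+B^TMB+D^TMD)^{-1}(B^TMA+D^TMC).
\end{gather*}
The gain $\Psi$ is \emph{stabilizing} (in mean square) if $\cL_\Psi$ has spectral radius less than one. The plant is \emph{stabilizable} if such a gain exists.

Li, Ni and Zhang \cite[Section 3]{LNZ} showed that, for $N<\infty$, there is a unique equilibrium $\Phi^N$. It is given by their symmetric generalized difference Riccati equations (GDREs, for short), which here read
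\begin{equation}\label{gdre}
P^N_{t,k}=d_{k-t}Q_{\Phi^N_k}+\cL_{\Phi^N_k}P^N_{t,k+1},\qquad
P^N_{t,N}=d_{N-t}G,\qquad \Phi^N_t=K(P^N_{t,t+1}).
\end{equation}
Time invariance gives $\Phi^N_t=\Phi^{N-t}_0$. Likewise, for $N=\infty$, a strategy with bounded costs is an equilibrium if and only if $\Phi_t=K(P_{t,t+1})$ for all $t$. Here $P_{t,t+1}[y]$ is the cost that self $t$ assigns to the closed-loop path starting from $X_{t+1}=y$.

For exponential discounting, \eqref{gdre} is the ordinary Riccati equation, and the theory going back to Kalman \cite{Kalman} applies. Under stabilizability and detectability, the solution forgets the horizon and the terminal weight, and converges to a unique stabilizing stationary solution. This fact justifies the use of a constant gain.

The same question is more pressing for Strotz's consistent planning \cite{Strotz}. Different equilibria need not have the same cost, and infinite-horizon models may have many of them \cite{KS,EL}. A common remedy is to select the limit of the finite-horizon equilibria \cite{KKS}, which presupposes that the limit exists.

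The finite-horizon time-inconsistent linear-quadratic (LQ, for short) theory is well developed; see \cite{Yong,HJZ,LNZ,NLZK}. Much less is known about long horizons. Chen, Lou and Wang \cite{CLoW} treat a moving planning window of fixed length. The closest work is that of Chen, Li and Wang \cite{CLW}, in continuous time. For a stable plant with positive definite cost, they prove by Brouwer's theorem that a stationary linear equilibrium exists if the integral of the discount function is large enough. They also give examples of nonexistence. They point out that the equilibrium cost need not be monotone in the horizon, which obstructs the classical passage to the limit. Their main results do not address uniqueness or convergence.

We settle these two questions in discrete time for the standard models of present bias. Multiplying $d_k$ by $\delta^k$ has the same effect as multiplying $A,B,C,D$ by $\sqrt\delta$, so we remove such a factor from all statements.
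\begin{itemize}
\item Let $d_k=\beta+(1-\beta)\rho^k$ with $0<\beta<2$ and $0\le\rho<1$. Under a detectability condition, an infinite-horizon equilibrium exists if and only if the plant is stabilizable. It is then unique, stationary and stabilizing, and it attracts \eqref{gdre} exponentially (Theorem \ref{main}). The dimension is arbitrary, and $\beta$ may be as small as we like. The number $2$ cannot be increased (Example \ref{ex2}).
\item Let $d$ be nonincreasing and not summable, for instance $d_k=1/(1+k)$ as in \cite[Example 1.1]{LNZ}. The same conclusions hold if $n=1$ and $Q>0$ (Theorem \ref{scalar}).
\item Let $d$ be nonincreasing with $d_k\to0$ and $d_{k+1}/d_k\to1$, again for instance $d_k=1/(1+k)$. Then uniqueness and convergence both fail for some stable deterministic plant of large dimension with $Q>0$. They also fail for some mixtures of three exponentials (Theorem \ref{neg}).
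\end{itemize}
Uniqueness always refers to the class of Definition \ref{def}. Nonlinear strategies are not considered.

Two earlier ideas are used. The classical Riccati map contracts natural metrics on positive definite matrices \cite{Bougerol,LW}. Gaubert and Qu \cite{GQ} extended the contraction in Thompson's metric to multiplicative noise, using the fact that the map preserves order. We measure perturbations in the same way, but the equilibrium map does not preserve order, and Lemma \ref{static} takes the place of that property. We also read a two-factor discount function as a self with a random lifetime, as Harris and Laibson \cite{HL} do.

Section 2 treats two-factor discounting, and Section 3 treats hyperbolic discounting. Section 4 compares the two, Section 5 gives examples, and Section 6 concludes. The two longer proofs are in the Appendix.

\section{Two-factor discounting}

In this section
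\begin{equation}\label{two}
d_k=\beta+(1-\beta)\rho^k,\qquad 0<\beta<2,\quad 0\le\rho<1,
\end{equation}
with $0^0=1$. After multiplication by $\delta^k$, the case $\rho=0$ is quasi-hyperbolic discounting \cite{PP,Laibson}. The case $\beta<1$ gives all convex combinations of two exponentials. We use the following detectability condition.

\medskip
\textbf{(D)} There is a $\Pi>0$ such that $A^T\Pi A+C^T\Pi C<\Pi+Q$.
\medskip

Condition (D) holds if $Q>0$, or if the zero gain is stabilizing. For $C=0$ it is the usual detectability of $(Q^{1/2},A)$.

\begin{theorem}\label{main}
Assume \eqref{two} and (D). The following statements are equivalent.

(i) The plant \eqref{sys} is stabilizable.

(ii) Problem (LQ)$_\infty$ has an equilibrium.

(iii) For some $G\ge0$, the sequence $\{P^N_{0,0}\}_{N\ge1}$ is bounded.

\noindent In this case Problem (LQ)$_\infty$ has exactly one equilibrium. It is stationary, and its gain $\Phi^*$ is stabilizing. Let $P^*[x]$ be its cost. For every $G\ge0$ there are $c>0$ and $r\in(0,1)$ such that
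\begin{equation}\label{rate}
|\Phi^N_t-\Phi^*|+|P^N_{t,t}-P^*|\le c\,r^{N-t},\qquad 0\le t<N<\infty .
\end{equation}
\end{theorem}

We begin with a static lemma about a decision that minimizes $a+\beta b$ but is evaluated by $a+b$. The envelope theorem does not apply to this situation. The lemma shows that the extra term in the derivative is produced by a second decision $\tilde u$, whose cost is controlled. Put
\[
\theta=\beta(2-\beta)\in(0,1],\qquad \kappa=\max\{0,\,2(\beta-1)/\beta\}\in[0,1).
\]

\begin{lemma}\label{static}
Let $a,b\ge0$ be continuous polynomials of degree at most two on a real Hilbert space $\mathcal H$. Let their quadratic parts be $\langle\mathsf Ru,u\rangle$ and $\langle\mathsf Hu,u\rangle$, where $\mathsf R,\mathsf H$ are self-adjoint and $\mathsf R$ is coercive. Let $\bar u$ minimize $a+\beta b$, and set
\[
g=\tfrac12\nabla a(\bar u),\qquad \zeta=(\mathsf R+\beta\mathsf H)^{-1}g,\qquad \tilde u=\bar u+2(1-\beta)\zeta .
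\]

(a) For all $u\in\mathcal H$, $(a+b)(\bar u)\le\theta^{-1}a(u)+b(u)$.

(b) We have $b(\tilde u)\le b(\bar u)+2\kappa\, a(\bar u)$ and $a(\tilde u)\le9a(\bar u)$.

(c) Let $a,b$ depend smoothly on a parameter $s$, with partial derivatives $\dot a,\dot b$. Then
\[
\frac{d}{ds}\big\{(a+b)(\bar u)\big\}
=(\dot a+\dot b)(\bar u)+\frac{1-\beta}{\beta}\big\langle\nabla(\dot a+\beta\dot b)(\bar u),\zeta\big\rangle .
\]
\end{lemma}

\emph{Proof}. Since $b\ge0$, we have $\mathsf H\ge0$. For (a) and (b), take $\langle\mathsf R\cdot,\cdot\rangle$ as the inner product. This does not change $\zeta$, and it makes $\mathsf R=I$. Then, for some $a_0\ge0$,
\[
a(\bar u+z)=a_0+|g+z|^2,\qquad
b(\bar u+z)=b(\bar u)-\tfrac2\beta\langle g,z\rangle+\langle\mathsf Hz,z\rangle .
\]
At $u=\bar u+z$, the right side of (a) minus the left side is at least
\[
\theta^{-1}|g+z|^2-|g|^2-\tfrac2\beta\langle g,z\rangle=\theta^{-1}|z-(1-\beta)g|^2\ge0 .
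\]
Next, $g=\zeta+\beta\mathsf H\zeta$. Substitution gives
\[
b(\tilde u)-b(\bar u)=\frac{4(\beta-1)}{\beta}\Big(|\zeta|^2+\beta^2\langle\mathsf H\zeta,\zeta\rangle\Big).
\]
As $\beta<2$, the bracket is at most $|\zeta|^2+2\beta\langle\mathsf H\zeta,\zeta\rangle\le|g|^2\le a(\bar u)$. This proves the first inequality in (b). The second follows from $|\zeta|\le|g|$ and $|2(1-\beta)|\le2$.

For (c), return to the original inner product. Differentiating the stationarity condition gives $2(\mathsf R+\beta\mathsf H)\,d\bar u/ds=-\nabla(\dot a+\beta\dot b)(\bar u)$. Also $\nabla(a+b)(\bar u)=2(1-1/\beta)g$. The chain rule now gives (c). \hfill$\square$

\medskip
We next rewrite the GDREs. On the closed convex cone $\cC=\{(U,V):0\le U\le V\}$ of pairs of symmetric matrices, define
\begin{equation}\label{T}
\cT(U,V)=\big(Q_\Psi+\rho\cL_\Psi U,\ Q_\Psi+\cL_\Psi V\big),\qquad
\Psi=K\big(\beta V+(1-\beta)\rho U\big).
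\end{equation}
The argument of $K$ equals $\beta(V-\rho U)+\rho U\ge0$. Hence $\cT$ is smooth near $\cC$ and maps $\cC$ into itself.

Given $(U_N,V_N)\in\cC$, let $(U_k,V_k)=\cT(U_{k+1},V_{k+1})$, and let $\Phi_k$ be the gain used in this step. Put $P_k=\beta V_k+(1-\beta)U_k$. If $U_N=V_N=G$, substitution in \eqref{gdre} shows that
\begin{equation}\label{link}
\Phi^N_k=\Phi_k,\qquad P^N_{t,k}=\beta V_k+(1-\beta)\rho^{k-t}U_k .
\end{equation}

Fix $t<N$ and $x$. Put $\omega_k=(1-\rho)\rho^{k-t-1}$ for $t<k<N$, and $\omega_N=\rho^{N-t-1}$. These weights are the law of a geometric lifetime truncated at $N$. For any numbers $y_k$,
\begin{equation}\label{abel}
\sum_{k=t+1}^N\omega_ky_k=y_t+\sum_{k=t}^{N-1}\rho^{k-t}(y_{k+1}-y_k).
\end{equation}
Let $\mathcal H$ be the Hilbert space of controls $(u_t,\dots,u_{N-1})$, or of $u_t$ alone if $\rho=0$. Define
\begin{equation}\label{ab}
\begin{aligned}
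a(u)&=\sum_{k=t}^{N-1}\rho^{k-t}\E\,\ell(X_k,u_k)+\rho^{N-t}\E\, U_N[X_N],\\
b(u)&=\sum_{k=t+1}^{N}\omega_k\E\, V_k[X_k]-\rho^{N-t}\E\, U_N[X_N].
\end{aligned}
\end{equation}
They satisfy the hypotheses of Lemma \ref{static}, because $R>0$ and $0\le U_N\le V_N$.

\begin{lemma}\label{life}
The closed-loop control $\bar u_k=\Phi_k\bar X_k$ minimizes $a+\beta b$. Moreover,
\[
(a+\beta b)(\bar u)=P_t[x],\qquad (a+b)(\bar u)=V_t[x].
\]
\end{lemma}

\emph{Proof}. Let $M_k=\beta V_k+(1-\beta)\rho U_k=\rho P_k+(1-\rho)\beta V_k$. By \eqref{T}, $\Phi_k=K(M_{k+1})$ and $P_k=Q_{\Phi_k}+\cL_{\Phi_k}M_{k+1}$. Completing the square gives, for every control,
\[
\E P_k[X_k]\le\E\,\ell(X_k,u_k)+\rho\,\E P_{k+1}[X_{k+1}]+(1-\rho)\beta\,\E V_{k+1}[X_{k+1}],
\]
with equality for $\bar u$. Multiply by $\rho^{k-t}$ and sum over $k$. This gives $P_t[x]\le(a+\beta b)(u)$, with equality for $\bar u$. For the last identity, use \eqref{abel} with $y_k=\E V_k[\bar X_k]$, for which $y_{k+1}-y_k=-\E\,\ell(\bar X_k,\bar u_k)$. \hfill$\square$

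\medskip
We also need a consequence of (D). The quadratic form
\[
\Pi[x]+Q[x]+\mu R[u]-\Pi[Ax+Bu]-\Pi[Cx+Du]
\]
is positive definite for large $\mu\ge1$. After replacing $\Pi$ by $\Pi/\mu$, there is therefore a $\lambda\in(0,1)$ with
\begin{equation}\label{diss}
\Pi[Ax+Bu]+\Pi[Cx+Du]\le\lambda\Pi[x]+\ell(x,u)\qquad\text{for all }x,u .
\end{equation}
In particular,
\begin{equation}\label{stab}
V\ge0\ \text{ and }\ V=Q_\Psi+\cL_\Psi V\quad\Longrightarrow\quad\Psi\text{ is stabilizing},
\end{equation}
since then $\cL_\Psi(V+\Pi)\le V+\lambda\Pi<V+\Pi$.

\begin{proposition}\label{forget}
Assume \eqref{two}, (D) and stabilizability. For each bounded convex set $\mathcal B\subset\cC$ there are $c>0$ and $r\in(0,1)$ such that
\[
|\cT^j\xi-\cT^j\xi'|\le c\,r^j|\xi-\xi'|,\qquad \xi,\xi'\in\mathcal B,\quad j\ge0 .
\]
\end{proposition}

\emph{Proof}. See Appendix A. \hfill$\square$

\medskip
\emph{Proof of Theorem \ref{main}}. (ii) or (iii) $\Rightarrow$ (i). We have $d_k\ge\min\{1,\beta\}$. So either statement bounds, uniformly in the horizon, the optimal values of the undiscounted problem with zero terminal weight. These value matrices increase to a solution of $V=Q_\Psi+\cL_\Psi V$, $\Psi=K(V)$. By \eqref{stab}, $\Psi$ is stabilizing.

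(i) $\Rightarrow$ all other assertions. Apply Proposition \ref{forget} with $\xi'=\cT\xi$. It shows that $\cT^j\xi$ converges to a fixed point $\xi^*=(U^*,V^*)\in\cC$. The same proposition shows that the fixed point is unique and attracts bounded sets exponentially.

Let $\Phi^*$ be the gain at $\xi^*$. It is stabilizing by \eqref{stab}, and therefore
\[
V^*=\sum_{j\ge0}\cL_{\Phi^*}^jQ_{\Phi^*},\qquad U^*=\sum_{j\ge0}\rho^j\cL_{\Phi^*}^jQ_{\Phi^*}.
\]
Thus the constant strategy $\Phi^*$ has $P_{t,t+1}=\beta V^*+(1-\beta)\rho U^*$. It is an equilibrium, with $P^*=\beta V^*+(1-\beta)U^*$. Taking $\xi=(G,G)$ and using \eqref{link} gives \eqref{rate}, and hence (iii).

Finally, let $\Phi$ be any equilibrium of Problem (LQ)$_\infty$. Let $U_t[x]$ and $V_t[x]$ be its costs from $(t,x)$ under the weights $\rho^{k-t}$ and $1$, respectively. The pairs $\xi_t=(U_t,V_t)$ lie in a bounded subset of $\cC$, and the equilibrium condition gives $\xi_t=\cT\xi_{t+1}$. Hence $\xi_t=\cT^j\xi_{t+j}\to\xi^*$ as $j\to\infty$. So $\xi_t=\xi^*$ and $\Phi_t=\Phi^*$ for all $t$. \hfill$\square$

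\section{Hyperbolic discounting}

For a hyperbolic discount function, the reduction \eqref{link} to two matrix sequences is not available. When the state is scalar, an exact identity compares any two equilibria.

\begin{theorem}\label{scalar}
Let $n=1$ and $Q>0$. Let $d$ be nonincreasing with $\sum_kd_k=\infty$. Then statements (i)--(iii) of Theorem \ref{main} are equivalent, and they imply all its other conclusions.
\end{theorem}

\emph{Proof}. If (i) fails, then $\E X_k^2\ge x^2$ under every linear feedback, so (ii) and (iii) fail. Assume (i), and let $\Psi$ be stabilizing. Choose $Y\ge G$ with $Y\ge Q_\Psi+\cL_\Psi Y$. As $d$ is nonincreasing, $P^N_{t,t+1}\le P^N_{t+1,t+1}$. Self $t$ may use the gain $\Psi$, so $P^N_{t,t}\le Y$ by backward induction.

Now let $\Phi$ be any equilibrium with horizon $N\le\infty$ and $P_{t,t}\le Y$ for all $t$. For $N=\infty$, this bound holds after enlarging $Y$. Put $y_k=(A+B\Phi_k,\,C+D\Phi_k)^T\in\R^2$. These vectors are bounded, since $K$ is bounded on $[0,Y]$. Choose $h$ with $Q\sum_{j=1}^hd_j\ge2Y$. If $t+h<N$, then $P_{t,t}\le Y$ forces $|y_t|^2\cdots|y_{t+j-1}|^2\le1/2$ for some $1\le j\le h$. Consequently
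\begin{equation}\label{decay}
|y_t|^2\cdots|y_{k-1}|^2\le c\,r^{k-t},\qquad t\le k\le N,
\end{equation}
where $c$ and $r<1$ depend only on $Y$ and the data.

Define vectors $o_{t,j}\in(\R^2)^{\otimes j}\otimes\R^{1+m}$ by
\[
o_{t,0}=(Q^{1/2},R^{1/2}\Phi_t),\qquad o_{t,j+1}=y_t\otimes o_{t+1,j},\qquad t<N .
\]
If $N<\infty$, set $o_{N,0}=(G^{1/2},0)$ and $o_{N,j}=0$ for $j\ge1$. Then
\[
P_{t,t}=\sum_jd_j|o_{t,j}|^2,\qquad M:=P_{t,t+1}=\sum_jd_{j+1}|o_{t+1,j}|^2 .
\]
Take a second such equilibrium, marked by primes, with horizon $N'\ge N$. Put
\[
\Delta_t=\sum_jd_j|o_{t,j}-o'_{t,j}|^2\le4Y,\qquad S=\sum_jd_{j+1}\langle o_{t+1,j},o'_{t+1,j}\rangle .
\]
For $t<N$, expansion of the squares gives
\[
\Delta_t=R[\Phi_t-\Phi_t']+\langle My_t-M'y_t',\,y_t-y_t'\rangle+\langle y_t,y_t'\rangle(M+M'-2S).
\]
The equilibrium condition reads $R\Phi_t=-M(B^T,D^T)y_t$, and likewise for $\Phi'_t$. So the first two terms cancel. Also $0\le M+M'-2S\le\Delta_{t+1}$, because $d$ is nonincreasing. Hence $\Delta_t\le|y_t||y_t'|\Delta_{t+1}$. By \eqref{decay}, for every finite $k$ with $t<k\le N$,
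\begin{equation}\label{comp}
\max\Big\{R[\Phi_t-\Phi'_t],\ \big(P_{t,t}^{1/2}-(P'_{t,t})^{1/2}\big)^2\Big\}\le\Delta_t\le4Yc\,r^{k-t}.
\end{equation}

Thus $\Phi^N_0$ converges to some $\Phi^*$, and so does $\Phi^N_t$ for each fixed $t$. By \eqref{decay}, $\Phi^*$ is stabilizing. The same bound justifies dominated convergence in $\Phi^N_0=K(P^N_{0,1})$, so $\Phi^*$ is a stationary equilibrium. Uniqueness follows from \eqref{comp} with $N=N'=\infty$. The estimate \eqref{rate} follows from \eqref{comp} with $k=N$ and $N'=\infty$. \hfill$\square$

\medskip
The next theorem shows that the restriction on the dimension cannot be dropped. Part (a) covers $d_k=(1+\alpha k)^{-p}$ for all $\alpha,p>0$.

\begin{theorem}\label{neg}
Let $h$ be a positive integer.

(a) Let $d$ be nonincreasing, with $d_k\to0$ and $d_{k+1}/d_k\to1$. There exist dimensions $n,m$ and data with $C=D=0$, $A$ of spectral radius less than one, $Q>0$, $R=I$ and $G=0$, such that
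\begin{itemize}
\item Problem (LQ)$_\infty$ has at least $h$ distinct stabilizing stationary equilibria;
\item $\Phi^N_0$ does not converge as $N\to\infty$.
\end{itemize}

(b) The same conclusion holds for some convex combination $d$ of the three sequences $1$, $\rho^k$ and $0^k$. Here $\rho\in(0,1)$ and the coefficients may depend on $h$.
\end{theorem}

\emph{Proof}. See Appendix B. \hfill$\square$

\section{Comparison}

Quasi-hyperbolic discounting is often used as a tractable substitute for hyperbolic discounting. On a finite horizon, both give a unique equilibrium through \eqref{gdre}. Theorems \ref{main} and \ref{neg} show that their long-horizon theories are different.

Under quasi-hyperbolic discounting, all earlier selves agree on how to rank the paths that start at a given later time. The single matrix $V$ records this ranking. Let $V\mapsto\mathcal F(V)$ be the second component of \eqref{T} for $\rho=0$. Lemma \ref{static} and the Cauchy--Schwarz inequality give
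\[
-V\le Z\le V\quad\Longrightarrow\quad-\mathcal F(V)\le \mathcal F'(V)Z\le\mathcal F(V).
\]
So a relative error in the continuation cost is never amplified. This is the infinitesimal form of nonexpansiveness in Thompson's metric. It holds even when $\mathcal F$ reverses the order, as in Example \ref{ex1}. For $\rho>0$, Lemma \ref{life} restores the same structure over one random lifetime.

Under hyperbolic discounting there are many time scales, and Appendix B uses three. Each control cost matters almost only to the self who pays it. A second cost matters to a group of consecutive selves, but hardly to earlier groups. A third cost is so remote that many groups weigh it almost equally.

In equilibrium, each group steers a planar state like an oscillator. Its frequency is $\sqrt v$, where $v$ is the weight of the remote cost. The preceding group cares about only one coordinate of this oscillator, so its own weight is close to
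\begin{equation}\label{g}
g(v)=1+\tfrac9{16}\,v\cos^2(2\pi h\sqrt v).
\end{equation}
For odd $h$, this map has at least $h$ fixed points and an attracting cycle of period two.

The construction also gives a necessary condition within the class of decreasing impatience, where $d_{k+1}/d_k$ is nondecreasing with a limit $\delta$. In this class $d_k/\delta^k$ is nonincreasing. By Theorem \ref{neg}(a), the conclusions of Theorem \ref{main} for the discount function $d_k/\delta^k$ can hold for all plants only if $\lim_kd_k/\delta^k>0$. By Theorem \ref{neg}(b), this condition is not sufficient.

\section{Examples}

In both examples, $n=m=1$, $B=R=1$ and $C=D=0$.

\begin{example}\label{ex1}\rm
Let $A=2$, $Q=15$, $G=0$, $\beta=1/4$ and $\rho=0$. Then
\[
\mathcal F(V)=15+\frac{4V(16+V)}{(4+V)^2},
\]
which is decreasing for $V>8$. Its fixed point is $V^*=20$, with $\Phi^*=-5/3$ and $P^*=55/3$. For $N=1,2,3,4$, the values of $P^N_{0,0}$ are approximately $15$, $18.1579$, $18.3375$ and $18.3332$. So the convergence in Theorem \ref{main} need not be monotone, even for zero terminal weight.
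\end{example}

\begin{example}\label{ex2}\rm
Let $d_k=\beta+(1-\beta)\rho^k$ with $\beta>2$ and $0\le\rho<1$. Take $A=1-\epsilon$ and $Q=q\epsilon^2$, where $q=1/(2\beta(\beta-2))$. Consider the gains $-\epsilon y$ with $0\le y\le2/(\beta-2)$. For small $\epsilon>0$ they are stabilizing, with closed-loop coefficient $\bar A=1-\epsilon(1+y)$. Such a gain is a stationary equilibrium if and only if
\[
\epsilon\bar A(q+y^2)\Big(\frac{\beta}{1-\bar A^2}+\frac{(1-\beta)\rho}{1-\rho\bar A^2}\Big)-y=0 .
\]
As $\epsilon\to0$, the left side tends to
\[
\frac{(\beta-2)y^2-2y+\beta q}{2(1+y)}.
\]
This has the signs $+,-,+$ at $y=0$, $1/(\beta-2)$ and $2/(\beta-2)$. Hence there are at least two stabilizing stationary equilibria for small $\epsilon$.
\end{example}

\section{Conclusion}

For two-factor discounting with $0<\beta<2$, stabilizability and (D) give a unique linear feedback equilibrium, to which the symmetric GDREs converge exponentially. For hyperbolic discounting this remains true for a scalar state with $Q>0$, but it is false in large dimension. We have not determined the smallest dimension in which it fails, and we have not classified all discount functions for which it holds. The endpoint $\beta=2$ and indefinite weights are also left open.

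\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{forget}}

We use the notation of \eqref{abel}--\eqref{diss}, with $(U_N,V_N)\in\mathcal B$. Constants may depend on the data and on $\mathcal B$, but not on $t$, $N$ or $x$.

\emph{Step 1: a uniform bound.} Let $\Psi$ be stabilizing. A large multiple $Y$ of $\sum_j\cL_\Psi^jI$ satisfies
\[
Y\ge\theta^{-1}Q_\Psi+\cL_\Psi Y,\qquad Y\ge\theta^{-1}V_N\quad\text{for all }(U_N,V_N)\in\mathcal B .
\]
Suppose that $V_k\le Y$ for $t<k<N$, and let $u_k=\Psi X_k$. Note that $\omega_NV_N+(\theta^{-1}-1)\rho^{N-t}U_N\le\omega_NY$. By Lemmas \ref{life} and \ref{static}(a), and then by \eqref{abel},
\[
V_t[x]\le\theta^{-1}a(u)+b(u)
\le\theta^{-1}\sum_{k=t}^{N-1}\rho^{k-t}\E\,\ell(X_k,u_k)+\sum_{k=t+1}^N\omega_k\E Y[X_k]\le Y[x].
\]
By backward induction, $V_t\le Y$ for all $t\le N$.

\emph{Step 2: two trajectories.} Put $\sigma=(1-\kappa)/5$ and $Z_k=V_k+\sigma\Pi$. Then $\sigma\Pi\le Z_k\le Y+\sigma\Pi$. Hence there is a constant $q<1$ such that $V_k+\sigma\lambda\Pi\le qZ_k$ for all $k$. By \eqref{abel} and \eqref{diss}, every control satisfies
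\begin{equation}\label{Pi}
\sum_{k=t+1}^N\omega_k\E\,\Pi[X_k]\le\lambda\Pi[x]+a(u).
\end{equation}
By \eqref{ab}, it also satisfies $\sum_{t<k<N}\omega_k\E V_k[X_k]\le b(u)$.

Fix $x\ne0$. Let $\bar X$ and $\tilde X$ be the states under the controls $\bar u$ and $\tilde u$ of Lemma \ref{static}. Set
\[
\alpha_k=\omega_k\E Z_k[\bar X_k],\qquad \tilde\alpha_k=\omega_k\E Z_k[\tilde X_k].
\]
Lemma \ref{static}(b) and \eqref{Pi} give
\begin{equation}\label{key}
\frac12\sum_{t<k<N}(\alpha_k+\tilde\alpha_k)
\le b(\bar u)+(\kappa+5\sigma)a(\bar u)+\sigma\lambda\Pi[x]
=V_t[x]+\sigma\lambda\Pi[x]\le qZ_t[x].
\end{equation}
By \eqref{T}, \eqref{diss} and $\sigma\le1$, the sequence $\E Z_k[\bar X_k]$ is nonincreasing. This gives the first of the bounds
\begin{equation}\label{tail}
\alpha_k\le\rho^{k-t-1}Z_t[x]\quad(t<k\le N),\qquad \tilde\alpha_N\le cZ_t[x].
\end{equation}
The second follows from \eqref{Pi} and $a(\tilde u)\le9a(\bar u)\le9V_t[x]$.

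For $t<k<N$, put $p_k=(\alpha_k\tilde\alpha_k)^{1/2}/Z_t[x]$. By \eqref{key} and \eqref{tail},
\begin{equation}\label{pk}
\sum_{t<k<N}p_k\le q,\qquad p_k\le\sqrt2\,\rho^{(k-t-1)/2}.
\end{equation}

\emph{Step 3: the derivative of $V_t$.} Let $(U_N,V_N)=\xi+s(\xi'-\xi)$ with $0\le s\le1$, and let dots denote derivatives in $s$. The control $\tilde u-\bar u=2(1-\beta)\zeta$ produces the state $\tilde X-\bar X$ from the zero initial state. So Lemmas \ref{static}(c) and \ref{life} give
\begin{equation}\label{der}
\dot V_t[x]=\sum_{k=t+1}^N\omega_k\E\big(\bar X_k^T\dot V_k\tilde X_k\big)
+\frac{1-\beta}{\beta}\,\rho^{N-t}\,\E\big(\bar X_N^T\dot U_N(\tilde X_N-\bar X_N)\big).
\end{equation}
Let $\varepsilon_k$ be the operator norm of $Z_k^{-1/2}\dot V_kZ_k^{-1/2}$. Apply the Cauchy--Schwarz inequality to \eqref{der}. For the terms at time $N$, use \eqref{tail} and $\rho^{N-t}\le\omega_N$. We obtain
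\begin{equation}\label{rec}
\frac{|\dot V_t[x]|}{Z_t[x]}\le\sum_{t<k<N}p_k\varepsilon_k+c_1\rho^{(N-t-1)/2}|\xi-\xi'| .
\end{equation}
Choose $r\in(\sqrt\rho,1)$ so close to $1$ that
\[
q':=q+\sqrt2\sum_{j\ge1}\rho^{(j-1)/2}(r^{-j}-1)<1 .
\]
By \eqref{pk}, $\sum_{t<k<N}p_kr^{t-k}\le q'$ for every $x$. The supremum over $x$ of the left side of \eqref{rec} is $\varepsilon_t$. Backward induction therefore yields
\[
\varepsilon_t\le\frac{c_1}{r(1-q')}\,r^{N-t}|\xi-\xi'|,\qquad t<N .
\]
As $Z_t$ is bounded, $|\dot V_t|\le c\,r^{N-t}|\xi-\xi'|$ for all $t\le N$.

\emph{Step 4: the derivative of $U_t$.} Since $P_t[x]$ is the minimum of $a+\beta b$, we have $\dot P_t[x]=(\dot a+\beta\dot b)(\bar u)$. By \eqref{tail}, Step 3 and $\rho<r$,
\[
|\dot P_t|\le c\sum_{k=t+1}^N\rho^{k-t-1}r^{N-k}|\xi-\xi'|\le c'r^{N-t}|\xi-\xi'| .
\]
If $\beta\ne1$, then $U_t=(P_t-\beta V_t)/(1-\beta)$, so $\dot U_t$ satisfies a bound of the same form. If $\beta=1$, then $\Phi_t=K(V_{t+1})$, so
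\[
\dot U_t=\rho\cL_{\Phi_t}\dot U_{t+1}+O(r^{N-t}|\xi-\xi'|).
\]
The products $\cL_{\Phi_t}\cdots\cL_{\Phi_k}$ are uniformly bounded by Step 2, and the same bound follows. Integrating over $s\in[0,1]$ proves the proposition with $j=N-t$. \hfill$\square$

\section{Proof of Theorem \ref{neg}}

We may assume that $h$ is odd. Let $e_1,e_2$ be the standard basis of $\R^2$.

\emph{Step 1: an auxiliary game.} Let $\tau=2\pi h/m$. Players $j=0,\dots,m-1$ act in turn on
\[
x_{j+1}=Fx_j+e_2u_j,\qquad F=\begin{pmatrix}1&\tau\\0&2\end{pmatrix}.
\]
For a parameter $v\in[0,3]$, Player $j$ minimizes
\begin{equation}\label{aux}
u_j^2+v(e_1^Tx_m)^2+(e_2^Tx_m)^2 .
\end{equation}
Backward induction gives unique linear gains. They form a vector $\varphi^0(v)\in\R^{2m}$, which is continuous in $v$. For any vector of gains $\varphi\in\R^{2m}$, let $x_m$ be the final state from $x_0=e_1$. Put
\[
\mu(\varphi)=\tfrac9{16}(e_1^Tx_m)^2,\qquad \bar\mu(v)=\tfrac9{16}\cos^2(2\pi h\sqrt v).
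\]

\begin{lemma}\label{osc}
As $m\to\infty$, $\mu(\varphi^0(v))\to\bar\mu(v)$ uniformly on $[0,3]$.
\end{lemma}

\emph{Proof}. Write the terminal part of \eqref{aux}, along the equilibrium, as $S_i[x_{m-i}]$, where
\[
S_i=\begin{pmatrix}p_i&q_i\\q_i&1+r_i\end{pmatrix}\ge0,\qquad(p_0,q_0,r_0)=(v,0,0).
\]
Player $m-i-1$ minimizes $u^2+S_i[Fx+e_2u]$. The resulting closed-loop matrix is
\[
\Gamma_i=\begin{pmatrix}1&0\\-q_i/(2+r_i)&2/(2+r_i)\end{pmatrix}\begin{pmatrix}1&\tau\\0&1\end{pmatrix}.
\]
The relation $S_{i+1}=\Gamma_i^TS_i\Gamma_i$ becomes
\[
p_{i+1}=p_i-\frac{(3+r_i)q_i^2}{(2+r_i)^2},\qquad
q_{i+1}=\frac{2q_i}{(2+r_i)^2}+\tau p_{i+1},\qquad
r_{i+1}=\frac{4\tau q_i-r_i^2}{(2+r_i)^2}+\tau^2p_{i+1}.
\]
For small $\tau$, induction gives $0\le p_i\le3$, $|q_i|\le7\tau$ and $|r_i|\le12\tau^2$. Since $i\le2\pi h/\tau$, it follows that $p_i=v+O(\tau)$. Then $q_{i+1}=q_i/2+\tau v+O(\tau^2)$, so $q_i=2\tau v(1-2^{-i})+O(\tau^2)$. Thus
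\[
\Gamma_i=I+\tau\Omega+O(\tau2^{-i}+\tau^2),\qquad\Omega=\begin{pmatrix}0&1\\-v&0\end{pmatrix},
\]
uniformly in $i$ and $v$. The errors sum to $O(\tau)$, and therefore $\Gamma_0\cdots\Gamma_{m-1}=e^{2\pi h\Omega}+O(\tau)$. The upper left entry of $e^{2\pi h\Omega}$ is $\cos(2\pi h\sqrt v)$. \hfill$\square$

\medskip
\emph{Step 2: tolerances.} The map \eqref{g} is $g(v)=1+v\bar\mu(v)$. Put $\bar v_i=(1+i/(4h))^2$ for $0\le i\le h$. Then $\bar\mu(\bar v_i)$ is $9/16$ for even $i$ and $0$ for odd $i$. Hence $g(\bar v_i)-\bar v_i$ has the sign $(-1)^i$. Moreover,
\[
g(1)=25/16,\qquad g(25/16)=1,\qquad g'(25/16)=0 .
\]
So $g\circ g$ maps every small interval centered at $1$ into its middle half. We can therefore fix $\eta\in(0,1/10)$ with the following two properties.
\begin{itemize}
\item[(P1)] $|g(\bar v_i)-\bar v_i|>3\eta$ for $0\le i\le h$.
\item[(P2)] If $v_1=1$, $v_{\nu+1}=1+v_\nu\mu_\nu$ and $|\mu_\nu-\bar\mu(v_\nu)|\le\eta$ for all $\nu\ge1$, then $\mu_\nu>1/2$ for odd $\nu$ and $\mu_\nu<1/4$ for even $\nu$.
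\end{itemize}
By Lemma \ref{osc}, we can fix $m$ and then $\epsilon>0$ such that
\begin{equation}\label{close}
v\in[0,3],\quad|\varphi-\varphi^0(v)|_\infty\le\epsilon\quad\Longrightarrow\quad|\mu(\varphi)-\bar\mu(v)|\le\eta .
\end{equation}
Let $\cK$ be the compact set of all $\varphi$ within distance $\epsilon$ of $\varphi^0([0,3])$ in the maximum norm. On $\cK$ we have $\mu\le2/3$.

Now add to \eqref{aux}, for each $j$, a quadratic form $E_j$ in $(x_j,u_j,\dots,u_{m-1})$. When all $E_j=0$, the coefficient of $u_j^2$ in each step of the backward induction is at least one. By continuity and compactness, there is an $\epsilon_1>0$ with the following property. If $v\in[0,3]$ and all $|E_j|\le\epsilon_1$, then backward induction gives unique gains, which are continuous in the data and lie within $\epsilon$ of $\varphi^0(v)$. None of these choices depends on $d$.

\emph{Step 3: the plant.} Let $\chi\in(0,1)$ be small; it is fixed in Lemma \ref{lap}. Choose positive integers $s,T_1,L,T_2$, in this order, with $ms\le T_1<L\le T_2$ and
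\begin{equation}\label{scales}
\begin{gathered}
d_s\le\chi,\qquad d_{T_1-ms}\le(1+\chi)d_{T_1},\\
d_{L-ms}\le\chi d_{T_1},\qquad d_{T_2-ms}\le(1+\chi)d_{T_2+\lceil1/\chi\rceil L}.
\end{gathered}
\end{equation}
In case (a), the left inequalities can be met because $d_k\to0$, and the right ones because $d_{k+1}/d_k\to1$.

In case (b), take $d_k=\beta_1+\beta_2\rho^k+(1-\beta_1-\beta_2)0^k$ with
\[
\rho=(1+\chi)^{-1/m},\qquad\beta_2=\chi/2,\qquad\beta_1=\chi\beta_2\rho^{m+1}/2 .
\]
The first line of \eqref{scales} holds with $s=1$ and $T_1=m+1$. The second holds for large $L$ and $T_2$, since $d_k\to\beta_1\in(0,\chi d_{T_1})$.

The state $X$ consists of a ring of cells $x^0,\dots,x^{L-1}\in\R^2$ and a line of cells $z^L,\dots,z^{T_2}\in\R$. The control is $u=(u^0,\dots,u^{m-1})$. With $+$ marking the next time, the dynamics are
\begin{align*}
x^{i+1}_+&=Fx^i+e_2u^j&&\text{if }i=js,\ 0\le j<m,\\
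x^{i+1}_+&=x^i&&\text{for the other }i<L-1,\\
x^0_+&=\tfrac34e_1e_1^Tx^{L-1},\qquad z^L_+=e_1^Tx^{L-1},\\
z^{i+1}_+&=z^i&&\text{for }L\le i<T_2 .
\end{align*}
The running cost is
\[
\ell(X,u)=|u|^2+\frac{(e_2^Tx^{T_1})^2}{d_{T_1}}+\frac{(z^{T_2})^2}{d_{T_2}}+\frac{\chi}{T_2}|X|^2 .
\]
Thus $Q>0$ and $R=I$.

The ring carries $L$ vectors, which we call \emph{particles}. A \emph{lap} is the passage of a particle from cell $0$ to cell $L-1$. After each lap, a copy of the particle's first coordinate travels down the line. If $u=0$, then after its first return to cell $0$ a particle is multiplied by $3/4$ on each lap, since $Fe_1=e_1$. So $A$ has spectral radius less than one.

Call a linear feedback \emph{local} if each $u^j$ depends only on $x^{js}$. Particles do not interact, and the cost is additive over cells and controls. Hence the best response to local feedbacks of later selves is local, and it can be computed one particle at a time. In particular, every $\Phi^N_t$ is local. Under a local strategy, each lap uses a vector of gains in $\R^{2m}$.

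\begin{lemma}\label{lap}
The following holds if $\chi$ is below a threshold that depends only on the choices in Step 2. Consider a lap that starts at time $t$, where $N=\infty$ or $N-t$ is a positive multiple of $L$. Suppose that the later laps of this particle use gains $\varphi^1,\varphi^2,\ldots\in\cK$. Put
\begin{equation}\label{v}
\nu=\#\{i\ge0:t+iL+T_2<N\},\qquad v=\sum_{0\le i<\nu}\mu(\varphi^1)\cdots\mu(\varphi^i)\in[0,3].
\end{equation}
Then backward induction among the $m$ selves acting in this lap gives gains within $\epsilon$ of $\varphi^0(v)$.
\end{lemma}

\emph{Proof}. Within the lap the particle follows the dynamics of Step 1, and self $t+js$ is Player $j$. Put $y=e_1^Tx_m$, and number the laps from the current one, $i=0$. The copy produced by lap $i$ has square $y^2\mu(\varphi^1)\cdots\mu(\varphi^i)$. For $i\ge1$, all squared states and controls of lap $i$ are $O((2/3)^iy^2)$. Here and below, the implied constants depend only on the choices in Step 2. By \eqref{scales}, the cost of Player $j$ has the following parts.
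\begin{itemize}
\item The term $u_j^2$ has weight one. Later controls of the same lap have weights at most $d_s\le\chi$.
\item The term $(e_2^Tx_m)^2$ has weight $d_{T_1-js}/d_{T_1}\in[1,1+\chi]$.
\item In later laps, the controls and the charges at cell $T_1$ have weights at most $d_{L-ms}/d_{T_1}\le\chi$. They contribute $O(\chi)y^2$.
\item For $i<\nu$, the copy from lap $i$ is charged at cell $T_2$ with weight $d_{T_2+iL-js}/d_{T_2}$. This weight is at most $1+\chi$, and it is at least $1/(1+\chi)$ if $i\le1/\chi$. As $(2/3)^{1/\chi}=O(\chi)$, these charges contribute $(v+O(\chi))y^2$.
\item A lap and its copy visit $T_2+1$ cells. So the last term of $\ell$ contributes a quadratic form of norm $O(\chi)$.
\end{itemize}
The cost is therefore \eqref{aux} plus a form $E_j$ of norm $O(\chi)$. It suffices to take $\chi$ so small that $|E_j|\le\epsilon_1$. \hfill$\square$

\medskip
\emph{Step 4: nonconvergence.} Let $N$ be a multiple of $L$, and follow the particle that is in cell $0$ at time $0$. By Lemma \ref{lap} and backward induction, all its laps use gains in $\cK$. Going backward from the horizon, the count $\nu$ is zero at first and then increases by one per lap.

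For $\nu\ge1$, let $\varphi_\nu$ be the gains of the lap with count $\nu$, and let $v_\nu$ be its number $v$ in \eqref{v}. By time invariance, they do not depend on $N$. From \eqref{v},
\[
v_1=1,\qquad v_{\nu+1}=1+v_\nu\,\mu(\varphi_\nu).
\]
By Lemma \ref{lap}, \eqref{close} and (P2), the sequence $\mu(\varphi_\nu)$ has no limit. If $\Phi^N_0$ converged, then so would $\Phi^N_{js}=\Phi^{N-js}_0$ for each $j$. The gains of the first lap would then converge, which is a contradiction.

\emph{Step 5: multiplicity.} For $\varphi\in\cK$, let $\Lambda(\varphi)$ be the gains given by Lemma \ref{lap} when $N=\infty$ and all later laps use $\varphi$. The series defining the costs converge uniformly on $\cK$, so $\Lambda$ is continuous. Moreover,
\begin{equation}\label{Lam}
|\Lambda(\varphi)-\varphi^0(\hat v(\varphi))|_\infty\le\epsilon,\qquad\hat v(\varphi):=\frac1{1-\mu(\varphi)} .
\end{equation}
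A fixed point of $\Lambda$ defines a stationary local strategy in which every self plays its best response. Since $\mu\le2/3$, this strategy is stabilizing and has finite costs. It is therefore an equilibrium.

Fix $i\in\{1,\dots,h\}$. For $(v,\psi)\in[\bar v_{i-1},\bar v_i]\times[-\epsilon,\epsilon]^{2m}$, put $\varphi=\varphi^0(v)+\psi\in\cK$ and
\[
f_0(v,\psi)=1+v\mu(\varphi)-v,\qquad f(v,\psi)=\Lambda(\varphi)-\varphi^0(\hat v(\varphi))-\psi .
\]
By \eqref{close} and (P1), $f_0$ has strictly opposite signs on the faces $v=\bar v_{i-1}$ and $v=\bar v_i$. By \eqref{Lam}, the $l$th component of $f$ is nonnegative on the face $\psi_l=-\epsilon$ and nonpositive on the face $\psi_l=\epsilon$.

The Poincar\'e--Miranda theorem \cite{Kulpa} states that a continuous map on a box has a zero if each component has weakly opposite signs on the corresponding pair of faces. So $(f_0,f)$ has a zero, with $\bar v_{i-1}<v<\bar v_i$. At this point $f_0=0$ gives $\hat v(\varphi)=v$, and then $f=0$ gives $\Lambda(\varphi)=\varphi$. Different $i$ give different values of $\hat v(\varphi)$, and hence $h$ distinct equilibria. \hfill$\square$

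\begin{thebibliography}{99}\small

\bibitem{Bougerol} P. Bougerol, Kalman filtering with random coefficients and contractions, \emph{SIAM J. Control Optim.}, 31 (1993), 942--959.

\bibitem{CLW} Y. Chen, Z. Li and H. Wang, Infinite-horizon time-inconsistent stochastic linear-quadratic optimal control problems, arXiv:2612.38251, 2026.

\bibitem{CLoW} Y. Chen, H. Lou and H. Wang, Sub-infinite horizon stochastic linear-quadratic optimal control problems and delayed backward Riccati equations, arXiv:2607.08225, 2026.

\bibitem{EL} I. Ekeland and A. Lazrak, Equilibrium policies when preferences are time inconsistent, arXiv:0808.3790, 2008.

\bibitem{GQ} S. Gaubert and Z. Qu, The contraction rate in Thompson metric of order-preserving flows on a cone -- application to generalized Riccati equations, arXiv:1206.0448, 2012.

\bibitem{HL} C. Harris and D. Laibson, Instantaneous gratification, \emph{Quart. J. Econom.}, 128 (2013), 205--248.

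\bibitem{HJZ} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control, \emph{SIAM J. Control Optim.}, 50 (2012), 1548--1572.

\bibitem{Kalman} R. E. Kalman, Contributions to the theory of optimal control, \emph{Bol. Soc. Mat. Mexicana}, 5 (1960), 102--119.

\bibitem{KKS} P. Krusell, B. Kuru\c{s}\c{c}u and A. A. Smith, Equilibrium welfare and government policy with quasi-geometric discounting, \emph{J. Econom. Theory}, 105 (2002), 42--72.

\bibitem{KS} P. Krusell and A. A. Smith, Consumption-savings decisions with quasi-geometric discounting, \emph{Econometrica}, 71 (2003), 365--375.

\bibitem{Kulpa} W. Kulpa, The Poincar\'e--Miranda theorem, \emph{Amer. Math. Monthly}, 104 (1997), 545--550.

\bibitem{Laibson} D. Laibson, Golden eggs and hyperbolic discounting, \emph{Quart. J. Econom.}, 112 (1997), 443--477.

\bibitem{LNZ} X. Li, Y.-H. Ni and J.-F. Zhang, On time-consistent solution to time-inconsistent linear-quadratic optimal control of discrete-time stochastic systems, arXiv:1703.01942, 2017.

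\bibitem{LW} C. Liverani and M. P. Wojtkowski, Generalization of the Hilbert metric to the space of positive definite matrices, \emph{Pacific J. Math.}, 166 (1994), 339--355.

\bibitem{NLZK} Y.-H. Ni, X. Li, J.-F. Zhang and M. Krstic, Mixed equilibrium solution of time-inconsistent stochastic LQ problem, arXiv:1802.03032, 2018.

\bibitem{PP} E. S. Phelps and R. A. Pollak, On second-best national saving and game-equilibrium growth, \emph{Rev. Econom. Stud.}, 35 (1968), 185--199.

\bibitem{Strotz} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, \emph{Rev. Econom. Stud.}, 23 (1955), 165--180.

\bibitem{Yong} J. Yong, A deterministic linear quadratic time-inconsistent optimal control problem, \emph{Math. Control Relat. Fields}, 1 (2011), 83--118.

\end{thebibliography}

\end{document}
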